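\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmm}{\mathbf{m}}
\DeclareMathOperator{\sech}{sech}

\title{How many species can the replica symmetric solution describe on the Nishimori line?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gaussian multi-species Ising spin glass on the Nishimori line, with $N$ spins divided into $K$ species of arbitrary sizes $N_r$. We prove that the root mean square magnetization of species $r$ is within $C(K\log(2N)/N_r)^{1/3}$ of its replica symmetric value. The constant is absolute, and we need no ellipticity, no perturbation and no bound on the couplings. We then construct elliptic models in zero field whose error is of order at least $(K/N_r)^{1/3}$, for all large $K\le N_r$. For species of equal size, the solution therefore describes every species when $K\ll\sqrt{N/\log N}$, and it can fail when $K$ is of order $\sqrt N$. If the predicted magnetizations stay away from zero, the logarithm disappears and the threshold is exactly $\sqrt N$.
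\end{abstract}

\textbf{keywords}: Multi-species spin glass, Nishimori line, finite size bounds, growing number of species

\section{Introduction}
In this paper we ask how large a species must be for the replica symmetric solution of the multi-species Sherrington-Kirkpatrick (SK) model on the Nishimori line to predict its magnetization. The solution was obtained by Alberici, Camilli, Contucci and Mingione \cite{ACCM} for a fixed number $K$ of macroscopic species and an elliptic interaction. Their concentration lemma bounds the variance of the magnetizations by $\mathcal O(N^{-1/4})$, on average over auxiliary fields of size $N^{-1/(16K)}$. These fields are small only if $K=o(\log N)$. It is natural to ask where the true obstruction lies.

The ellipticity assumption has since been removed for fixed $K$ \cite{DBM,Reeves,CMX,BR}, and continuous variance profiles have been treated by approximation with finitely many blocks \cite{GKKZ}. These results concern macroscopic groups of spins. For a single species at fixed parameters away from the transition, finite size corrections and fluctuations were studied in \cite{EKJ,CCM}. For the critical SK model with centered couplings see \cite{DH}. We do not know of an earlier bound for an individual species that is uniform in the number of species, in their sizes and in the couplings.

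Our main results are Theorems \ref{thm:upper} and \ref{thm:lower} in Section \ref{sec:main}. The first bounds the error on the root mean square magnetization of species $r$ by $C(K\log(2N)/N_r)^{1/3}$ for all values of the parameters, critical ones included. It also shows that the modulus of that magnetization concentrates once $N_r\gg K\log N$. The second shows, by elliptic examples in zero field, that the rate cannot be improved beyond the logarithm. In particular an arbitrarily large species can have vanishing magnetization while the solution predicts a positive one. What matters is the size of the species compared with the \emph{number} of species.

The upper bound comes from a comparison with $K$ independent one-species models. Comparisons with decoupled blocks go back to \cite{GT,FT}, and were used in \cite{BDMKLZ} for spatially coupled inference problems. We weight the blocks by the solution itself, as in the classical ground state representation of a quadratic form. With these weights the replica symmetric pressure is unchanged and the remainder has a sign for every interaction matrix. The one-species estimate combines Guerra's interpolation \cite{Guerra}, applied at fixed magnetization as in \cite{EK} and to fractional moments as in \cite{TalLD}, with the cavity method as in \cite{Tal,EKJ}.

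Section \ref{sec:def} introduces the model and the tools available on the Nishimori line. Section \ref{sec:sum} contains the comparison with independent species. In Section \ref{sec:main} we prove the two theorems, and Section \ref{sec:concl} discusses what remains open. The one-species estimate is proved in the Appendix.

\section{Definitions and basic properties}\label{sec:def}
A set $\Lambda$ of $N$ sites is divided into species $\Lambda_1,\dots,\Lambda_K$ of sizes $N_r\ge1$, and $\alpha_r:=N_r/N$. Let $\mu$ be a symmetric $K\times K$ matrix with non-negative entries, and let $h_r\ge0$. For $\sigma\in\{-1,1\}^\Lambda$ the Hamiltonian of \cite{ACCM} is
\begin{equation}\label{H}
H_N(\sigma):=-\sum_{r,s=1}^K\sum_{(i,j)\in\Lambda_r\times\Lambda_s}J_{ij}\sigma_i\sigma_j-\sum_{r=1}^K\sum_{i\in\Lambda_r}J_i\sigma_i ,
\end{equation}
with independent $J_{ij}\sim\mathcal N(\frac{\mu_{rs}}{2N},\frac{\mu_{rs}}{2N})$ and $J_i\sim\mathcal N(h_r,h_r)$. We write $\av{\cdot}$ for the Gibbs average and $\bar p_N:=N^{-1}\E\log\sum_\sigma e^{-H_N(\sigma)}$ for the pressure. We also set
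\[
m_r:=\frac1{N_r}\sum_{i\in\Lambda_r}\sigma_i,\qquad \hat m_r:=\big(\E\av{m_r^2}\big)^{1/2},\qquad M_{rs}:=\mu_{rs}\alpha_s,\qquad \Delta_{rs}:=\alpha_r\mu_{rs}\alpha_s .
\]
The model is \emph{elliptic} if $\Delta$ is positive semi-definite. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

For $Q\ge0$ and $z\sim\mathcal N(0,1)$ let
\[
\varphi(Q):=\E\log\cosh(z\sqrt Q+Q)-\frac Q2,\qquad F(Q):=\E\tanh(z\sqrt Q+Q).
\]
As recalled in \cite{ACCM}, $\varphi'=F/2$, $F=\E\tanh^2$ and $F'=\E(1-\tanh^2)^2$, where $\tanh$ is evaluated at $z\sqrt Q+Q$.

\begin{definition}[Replica symmetric solution]
We denote by $\bx\in[0,1)^K$ the largest solution of
\begin{equation}\label{fp}
x_r=F(Q_r),\qquad Q_r:=h_r+(M\bx)_r .
\end{equation}
It is obtained by iterating this monotone map from $\mathbf 1$. The replica symmetric pressure is
\[
p_{RS}:=\log2+\frac{(\mathbf 1,\Delta\mathbf 1)}4+\frac12\sum_r\alpha_rh_r+\sum_r\alpha_r\varphi(Q_r)-\frac{(\bx,\Delta\bx)}4 .
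\]
\end{definition}
This is the variational pressure of \cite{ACCM} evaluated at $\bx$.

\begin{lemma}\label{lem:F}
$F$ is a smooth increasing bijection from $[0,\infty)$ to $[0,1)$, with $F'(0)=1$, $F''(0)=-2$, $F''<0$ and $1-F(Q)\le e^{-Q/2}$. Let $G:=F^{-1}$ and $R(y):=G(y)/y$, with $R(0):=1$. Then $c_0:=\inf_{[0,1)}R'$ lies in $(0,1]$.
\end{lemma}
\begin{proof}
A Gaussian shift and the Fourier transform of $\sech$ give
\[
1-F(Q)=e^{-Q/2}\,\E\sech(z\sqrt Q)=\frac12\int_{\mathbb R}e^{-Q(1+k^2)/2}\sech\frac{\pi k}2\,dk ,
\]
and the claims on $F$ follow. Thus $G''>0$ on $[0,1)$ and $G''(0)=2$. The formula $R'(y)=y^{-2}\int_0^yvG''(v)\,dv$ gives the last claim.
\end{proof}

We will also use the function
\begin{equation}\label{u}
u(y):=\varphi(G(y))-\frac{yG(y)}4=\frac14\int_0^yv^2R'(v)\,dv .
\end{equation}
The two expressions vanish at $0$ and have the same derivative.

\subsection{Nishimori identities and convexity}
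We need the Nishimori line for general interactions. Let $\Xi(\sigma)=\sum_{A\subseteq\Lambda}s_A\sigma_A$, with $s_A\ge0$ and $\sigma_A:=\prod_{i\in A}\sigma_i$. Let $Y$ be the centered Gaussian process with $\E Y(\sigma)Y(\tau)=\Xi(\sigma\tau)$, the product being taken site by site. Put
\[
W(\sigma):=2^{-N}e^{Y(\sigma)-\Xi(\mathbf 1)/2},\qquad Z^\circ:=\sum_\sigma W(\sigma),\qquad Z:=\sum_\sigma W(\sigma)e^{\Xi(\sigma)} .
\]
The model associated with $\Xi$ has Gibbs weights $We^{\Xi}$ and reduced pressure $\cP(\Xi):=\E\log Z$. The Hamiltonian \eqref{H} corresponds to
\[
\Xi_N:=\frac N2(\bmm,\Delta\bmm)+\sum_rN_rh_rm_r .
\]
Since $Q_r=G(x_r)$, we have $N(\bar p_N-p_{RS})=\cP(\Xi_N)-\cP_{RS}$, where
\begin{equation}\label{PRS}
\cP_{RS}:=\sum_rN_r\varphi(Q_r)-\frac N4(\bx,\Delta\bx)=\sum_rN_r\Big[u(x_r)+\frac{h_rx_r}4\Big].
\end{equation}

Tilting the disorder by the density $2^NW(\tau)$ shifts $Y(\sigma)$ by $\Xi(\sigma\tau)$. Let $\Phi$ be a function of the weights that is invariant under all the gauge transformations $\sigma\mapsto\sigma\tau$. Averaging over $\tau$ we get
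\begin{equation}\label{gauge}
\E\,\Phi(We^\Xi)=\E\big[Z^\circ\,\Phi(W)\big].
\end{equation}
The Nishimori identities $\E\av{\sigma_A}=\E\av{\sigma_A}^2$ say that, under $\E\av\cdot$, a configuration has the same law as the product $\sigma^1\sigma^2$ of two replicas. Moreover \cite{MNC,CG}
\[
\frac{\partial\cP}{\partial s_A}=\frac12\E\av{\sigma_A}\ge0,\qquad 
\frac{\partial^2\cP}{\partial s_A\partial s_B}=\frac12\E\big(\av{\sigma_A\sigma_B}-\av{\sigma_A}\av{\sigma_B}\big)^2 .
\]
By the Schur product theorem the Hessian is positive semi-definite. Hence $\cP$ is convex, and any two such models satisfy
\begin{equation}\label{GB}
\cP(\Xi')\ge\cP(\Xi)+\frac12\E\av{\Xi'-\Xi}_{\Xi}.
\end{equation}
This is the Gibbs-Bogoliubov inequality on the Nishimori line \cite{OO}.

\section{Decoupling of the species and sum rule}\label{sec:sum}
\begin{lemma}\label{lem:gs}
For every configuration,
\[
\Xi_N\le\frac12\sum_rN_r\big[R(x_r)m_r^2+h_rx_r\big].
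\]
\end{lemma}
\begin{proof}
Let $I:=\{r:x_r=0\}$. By \eqref{fp}, for $r\in I$ and $s\notin I$ we have $h_r=0$ and $\mu_{rs}=0$. The two groups of species can therefore be treated separately.

Outside $I$ we use
\[
2m_rm_s\le\frac{x_s}{x_r}m_r^2+\frac{x_r}{x_s}m_s^2,\qquad 2m_r\le\frac{m_r^2}{x_r}+x_r .
\]
The resulting coefficient of $N_rm_r^2/2$ is $((M\bx)_r+h_r)/x_r=R(x_r)$.

The restriction of $M$ to $I$ has spectral radius at most $1$. Otherwise, since $F'(0)=1$, a small multiple $\mathbf v$ of its Perron vector would satisfy $v_r\le F(h_r+(M\mathbf v)_r)$ for all $r$. This would force $\bx\ge\mathbf v$, contradicting the definition of $I$. As $M$ is self-adjoint for the weights $\alpha_r$, we conclude that $\sum_{r,s\in I}\Delta_{rs}m_rm_s\le\sum_{r\in I}\alpha_rm_r^2$.
\end{proof}

For a polynomial $\xi$ with non-negative coefficients, let $\cP_n(\xi)$ be the reduced pressure of $n$ spins with $\Xi=n\xi(m)$, where $m$ is their magnetization.

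\begin{proposition}[Sum rule]\label{prop:sum}
We have $\bar p_N\ge p_{RS}$. Moreover, for any polynomials $\xi_1,\dots,\xi_K$ with non-negative coefficients,
\begin{equation}\label{sum}
N(\bar p_N-p_{RS})+\frac12\sum_rN_r\,\E\Big\langle\xi_r(m_r)-\frac{R(x_r)}2m_r^2\Big\rangle\le\sum_r\big[\cP_{N_r}(\xi_r)-N_ru(x_r)\big].
\end{equation}
\end{proposition}
\begin{proof}
First apply \eqref{GB} with $\Xi=\sum_rN_rQ_rm_r$ and $\Xi'=\Xi_N$. Under $\E\av\cdot_\Xi$ the spins are independent, so $\E\av{m_r}_\Xi=x_r$ and $\E\av{m_rm_s}_\Xi\ge x_rx_s$. Hence
\[
\cP(\Xi_N)\ge\sum_rN_r\varphi(Q_r)+\frac N2\Big[\frac{(\bx,\Delta\bx)}2-(\bx,\Delta\bx)\Big]=\cP_{RS}.
\]
Next apply \eqref{GB} with $\Xi=\Xi_N$ and $\Xi'=\sum_rN_r\xi_r(m_r)$, for which $\cP(\Xi')=\sum_r\cP_{N_r}(\xi_r)$. Lemma \ref{lem:gs} and \eqref{PRS} give \eqref{sum}.
\end{proof}

\begin{remark}
The Gibbs average in \eqref{sum} is that of the original model. All the perturbations appear on the right hand side, where the species are independent. This is why no auxiliary field is needed.
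\end{remark}

\section{Range of validity of the solution}\label{sec:main}
Fix $\varepsilon:=c_0/4$. For $y\in[0,1)$ and $n\ge1$ define
\[
\xi^y(m):=\frac{R(y)}2m^2+\frac\varepsilon4\big[(m^2-y^2)^2-y^4\big],\qquad \ell(n,y):=\log\big(2\min\{n,1/y\}\big),
\]
with $1/0=\infty$. The coefficients of $\xi^y$ are non-negative and non-decreasing in $y$.

\begin{lemma}[One species]\label{lem:one}
For all $n\ge1$ and $y\in[0,1)$,
\[
\cP_n(\xi^y)\le n\Big[u(y)-\frac\varepsilon8y^4\Big]+C\,\ell(n,y).
\]
\end{lemma}
The point of the lemma, proved in the Appendix, is that $C$ stays bounded both at the critical point $y\to0$ and at strong coupling $y\to1$.

\begin{theorem}[Uniform bounds]\label{thm:upper}
There is an absolute constant $C$ with the following property. Take any $K$, any sizes $N_r\ge1$, any symmetric $\mu$ with non-negative entries and any $h_r\ge0$. Set
\[
\cL:=\sum_{r=1}^K\ell(N_r,x_r)\le K\log\frac{2N}K .
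\]
Then
\begin{align}
0\le N(\bar p_N-p_{RS})&\le C\cL,\label{b1}\\
\sum_rN_r\,(\hat m_r-x_r)^2(\hat m_r+x_r)&\le C\cL,\label{b2}\\
\sum_rN_r\,\E\big\langle(m_r^2-x_r^2)^2\big\rangle&\le C\cL.\label{b3}
\end{align}
In particular, every species satisfies
\begin{equation}\label{b4}
|\hat m_r-x_r|\le\Big(\frac{C\cL}{N_r}\Big)^{1/3},\qquad \E\big\langle(|m_r|-x_r)^4\big\rangle\le\frac{C\cL}{N_r}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\xi_r=\xi^{y_r}$ in \eqref{sum} and apply Lemma \ref{lem:one}. The terms in $y_r^4$ cancel, and we obtain
\begin{equation}\label{master}
N(\bar p_N-p_{RS})+\sum_rN_r\Big[T_r+\frac\varepsilon8\E\big\langle(m_r^2-y_r^2)^2\big\rangle\Big]\le C\sum_r\ell(N_r,y_r).
\end{equation}
Here, by \eqref{u},
\[
T_r:=\frac{R(y_r)-R(x_r)}4\,\hat m_r^2-u(y_r)+u(x_r)=\frac14\int_{x_r}^{y_r}R'(v)\,(\hat m_r^2-v^2)\,dv .
\]
Since $\bar p_N\ge p_{RS}$, the choice $y_r=x_r$ gives \eqref{b1} and \eqref{b3}.

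Now choose $y_r=(x_r+\hat m_r)/2<1$. For $v$ between $x_r$ and $y_r$, the difference $\hat m_r-v$ has the sign of $y_r-x_r$ and modulus at least $|\hat m_r-x_r|/2$. Also $\hat m_r+v\ge(\hat m_r+x_r)/2$. Therefore
\[
T_r\ge\frac{c_0}{32}(\hat m_r-x_r)^2(\hat m_r+x_r).
\]
As $y_r\ge x_r/2$, we have $\ell(N_r,y_r)\le2\ell(N_r,x_r)$, and \eqref{b2} follows. Finally \eqref{b4} is a consequence of $|a-b|\le a+b$ for $a,b\ge0$.
\end{proof}

Inequality \eqref{b2} allows a total error of order $K$, up to the logarithm. One might expect it to be shared among the species, so that every large species is described correctly. The next theorem shows that an error of order $K$ can fall on a single one.

We use the information-percolation bound of \cite{AB} (see also \cite{PW}), in the following form. Consider a pair interaction in zero field, with independent couplings $\mathcal N(s_e,s_e)$ on the edges of a finite graph. Then $\E\av{\sigma_i\sigma_j}^2$ is at most the probability that $i$ and $j$ are connected, when the edges are open independently with probabilities $F(s_e)\le s_e$.

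\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $K_0$ such that, for all $K,n\ge K_0$, the following holds. There is a model with $K$ species of size $n$, zero field, and $M$ irreducible and positive definite with row sums at most $3$, for which
\[
\min_rx_r\ge c\,\min\{1,K/n\}^{1/3},\qquad x_1-\hat m_1\ge c\,\min\{1,K/n\}^{1/3},
\]
and $\hat m_1^2\le4/\min\{K-1,n\}$.
\end{theorem}
\begin{proof}
Let $k:=\min\{K-1,n\}$ and $\tau:=(k/2n)^{1/3}<4/5$. We take $\mu=KM$, where
\[
M_{11}=1-\tau,\qquad M_{ss}=2,\qquad M_{1s}=M_{s1}=\frac{\tau^2}{K-1}\qquad(s\ge2),
\]
and all the other entries vanish. The row sums are at most $3$. The Schur complement $1-\tau-\tau^4/(2(K-1))$ is positive for $K\ge3$, so $M$ is positive definite.

\paragraph{The prediction:} Let $x_*>0$ solve $x_*=F(2x_*)$. By maximality $x_s\ge x_*$ for $s\ge2$, whence
\[
G(x_1)\ge(1-\tau)x_1+x_*\tau^2 .
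\]
If $x_1\le1/2$, then $G(x_1)\le x_1+Cx_1^2$ and so $Cx_1^2+\tau x_1\ge x_*\tau^2$. In all cases $x_1\ge c\tau$.

\paragraph{The true magnetization:} Two distinct sites in $\Lambda_r$ and $\Lambda_s$ interact through a coupling with mean and variance $M_{rs}/n$. In the percolation bound, contract each $\Lambda_s$ with $s\ge2$ to a point. This can only increase the connection probabilities. A site of $\Lambda_1$ is joined to a given one of these points with probability at most $\tau^2/(K-1)$.

A self-avoiding path between two sites of $\Lambda_1$ is a sequence of steps from $\Lambda_1$ to $\Lambda_1$. Each step is either direct or passes through one contracted point. The sum of the probabilities of the steps leaving a given site is at most
\[
n\Big[\frac{1-\tau}n+(K-1)\frac{\tau^4}{(K-1)^2}\Big]\le1-\frac\tau2 .
\]
Summing over paths and using the Nishimori identities, we get $\sum_{j\in\Lambda_1}\E\av{\sigma_i\sigma_j}\le2/\tau$ for each $i\in\Lambda_1$. Thus
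\[
\hat m_1^2\le\frac2{n\tau}=\frac{4\tau^2}k .
\]
For $K_0$ large this gives $\hat m_1\le x_1/2$, which concludes the proof.
\end{proof}

\begin{corollary}[Species of equal size]\label{cor}
Consider a sequence of models with $K=K_N$ species of size $N/K\to\infty$. Then
\[
\max_r\E\big\langle(|m_r|-x_r)^2\big\rangle\longrightarrow0
\]
in each of the following cases:
\begin{enumerate}
\item $K=o(\sqrt{N/\log N})$, for any choice of $\mu$ and $h$;
\item $K=o(\sqrt N)$ and $\min_rx_r$ is bounded away from $0$.
\end{enumerate}
If instead $\liminf K/\sqrt N>0$, there is a sequence of elliptic models in zero field with $\min_rx_r$ bounded away from $0$ and $\E\av{m_1^2}\to0$.
\end{corollary}
\begin{proof}
In the first case $\cL\le K\log(2N)$, and in the second $\cL=\mathcal O(K)$. In both $\cL=o(N/K)$, so \eqref{b4} applies. The last claim is Theorem \ref{thm:lower} with $n=N/K$, since $K/n=K^2/N$.
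\end{proof}

\begin{remark}
In the example each species $s\ge2$ orders by itself and chooses a sign. Equation \eqref{fp} adds their influences on $\Lambda_1$ as if these signs were aligned. But the signs communicate only through $\Lambda_1$, which is too small to align $K-1$ of them.
\end{remark}

\begin{remark}
The zero entries of $\mu$ and $h$ in Theorem \ref{thm:lower} can be replaced by sufficiently small positive numbers, depending on $K$ and $n$, so that all parameters are positive as in \cite{ACCM}. Indeed $\hat m_1$ is continuous in the parameters, while $\bx$ can only increase.
\end{remark}

\section{Perspectives and conclusions}\label{sec:concl}
In the inferential interpretation of the model \cite{ACCM}, $1-\hat m_r^2$ is the minimal mean square error in estimating the products $\sigma_i^*\sigma_j^*$ inside block $r$ of a spiked Wigner matrix with block-dependent noise. Theorem \ref{thm:upper} shows that the replica prediction for this error is asymptotically correct on every block with $N_r\gg K\log N$, whatever the noise profile and the sizes of the other blocks. Theorem \ref{thm:lower} shows that on a block of size comparable to $K$ the prediction can be out of reach of every estimator.

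Two questions remain open. We do not know whether the logarithm in the first bound of \eqref{b4} can be removed when some of the $x_s$ are small. Moreover, the optimal exponent $1/3$ is proved here for the root mean square $\hat m_r$. We do not claim that the bound \eqref{b3} on the fluctuations of $|m_r|$ is optimal near a critical point.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proof of the one-species lemma}
We write $x$ in place of $y$, and set $Q:=G(x)$. For $t\in[0,1]$ let
\[
\xi_t(m):=t\,\xi^x(m)+(1-t)Qm .
\]
This polynomial has non-negative coefficients, is convex on $[-1,1]$, and satisfies $\xi_t'(x)=Q$. Below, $W$, $Z$, $Z^\circ$ and $\av\cdot$ refer to $n$ spins with $\Xi=n\xi_t(m)$. For $v\in[0,1]$ put
\[
Q_v:=\xi_t'(v),\qquad\theta_v:=vQ_v-\xi_t(v)\ge0,\qquad w_t(v):=\varphi(Q_v)-\frac{\theta_v}2 .
\]
Let $e(t):=\cP_n(\xi_t)-nw_t(x)$. Since $w_1(x)=u(x)-\varepsilon x^4/8$, we must prove that $e(1)\le C\ell(n,x)$. The function $e$ is convex, $e(0)=0$, and
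\begin{equation}\label{eprime}
e'(t)=\frac n2\E\av{B(m)},\qquad B(m):=\xi^x(m)-\xi^x(x)-Q(m-x).
\end{equation}
We begin with two general bounds.

\begin{lemma}\label{lem:guerra}
Let $W^v(\sigma):=2^{-n}\exp(\sqrt{Q_v}\sum_iz_i\sigma_i-nQ_v/2)$, with independent standard Gaussians $z_i$. For deterministic weights $\omega(\sigma)\ge0$, not all zero, and $a\in(0,1)$,
\begin{align}
\E\Big(\sum_\sigma\omega W\Big)^a&\le e^{a(1-a)n\theta_v/2}\;\E\Big(\sum_\sigma\omega W^v\Big)^a,\label{g1}\\
\E\log\sum_\sigma\omega W&\le\frac{n\theta_v}2+\E\log\sum_\sigma\omega W^v.\label{g2}
\end{align}
\end{lemma}
\begin{proof}
With one more independent standard Gaussian $z_0$, let
\[
Y_s:=\sqrt s\,\big(Y+\sqrt{n\theta_v}\,z_0\big)+\sqrt{(1-s)Q_v}\sum_iz_i\sigma_i,\qquad X_s:=2^{-n}\sum_\sigma\omega\,e^{Y_s-\operatorname{Var}(Y_s)/2}.
\]
Let $q$ be the overlap of two replicas drawn from the corresponding Gibbs measure. Gaussian integration by parts and the convexity of $\xi_t$ give
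\[
\frac d{ds}\E X_s^a=-\frac{a(1-a)n}2\,\E\Big[X_s^a\big\langle\xi_t(q)-\xi_t(v)-Q_v(q-v)\big\rangle_s\Big]\le0 .
\]
Integrating out $z_0$ at $s=1$ yields \eqref{g1}. Letting $a\to0$ yields \eqref{g2}.
\end{proof}

\begin{lemma}\label{lem:neg}
For $b>0$ we have $\E\av{\mathbf 1_{m\le-b}}\le e^{-n(1-t)Qb/2}$.
\end{lemma}
\begin{proof}
Let $X$ be the sum of $W(\sigma)W(\tau)$ over the pairs with overlap at most $-b$, so that $X\le(Z^\circ)^2$. By the Nishimori identities and \eqref{gauge}, the probability in question equals $\E[X/Z^\circ]\le\E\sqrt X$.

The linear term of $\xi_t$ corresponds to independent fields of variance $(1-t)Q$. The expectation of $X$ over these fields is at most $e^{-n(1-t)Qb}\tilde Z^2$, where $\tilde Z$ is the expectation of $Z^\circ$ over the same fields. We conclude by Jensen's inequality and $\E\tilde Z=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
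The proof has five steps. The first treats $Q>L$, for a large absolute constant $L$. In the others $Q\le L$, and the constants depend on this fixed $L$.

\paragraph{Strong coupling:} Let $Q>L$ and $t=1$. The weights are even in $\sigma$, so $Z=2Z_++Z_{\rm mid}$, where $Z_+$ is the sum over $m\ge3/4$ and $Z_{\rm mid}$ the sum over $|m|<3/4$. We bound $Z_+$ from below by the weight of $\sigma=\mathbf 1$, and use $\log(1+b)\le\sqrt b$ together with the subadditivity of the square root. For $L$ large,
\[
\E\log\frac Z{2Z_+}\le\sum_{\sigma:\,|m|<3/4}e^{-n(\xi^x(1)-\xi^x(m))/4}\le2^ne^{-nQ/20}\le1 .
\]
Apply \eqref{g2} with $v=x$ and $\omega=\mathbf 1_{m\ge3/4}\,e^{n\xi^x(m)}$. Since $\xi^x(m)=Qm-\theta_x+B(m)$, Jensen's inequality gives
\begin{equation}\label{strong}
\E\log Z_+\le nw_1(x)+\log\E\big\langle\mathbf 1_{m\ge3/4}\,e^{nB(m)}\big\rangle_{t=0}.
\end{equation}
Under $\E\av\cdot_{t=0}$ the spins are independent, and negative with probability $p:=(1-x)/2\le e^{-Q/2}$. Let $b\le1/8$ be the fraction of negative spins. For $L$ large we have $(\xi^x)''\le5Q/4$, so $B(m)\le\frac52Q(b-p)^2$.

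We claim that the binary relative entropy satisfies $D(b\|p)\ge3Q(b-p)^2$ on $[0,1/8]$. On $[0,1/(6Q)]$, which contains $p$, its second derivative is at least $6Q$. On $[1/(6Q),1/8]$,
\[
D(b\|p)\ge b\log\frac bp-b\ge b\Big(\frac Q2-\log(6Q)-1\Big)\ge\frac{3Qb}8\ge3Qb^2 .
\]
By Chernoff's bound, $nD(b\|p)$ exceeds $s$ with probability at most $2e^{-s}$. The last expectation in \eqref{strong} is thus at most $\E e^{\frac56nD(b\|p)}\le11$. Hence $e(1)\le C$.

\paragraph{Large deviations:} From now on $Q\le L$. In this step and the next two, $t\in[1/2,1]$ and
\[
g:=1-t+x .
\]
We show that for every $\eta\in(0,1)$
\begin{equation}\label{tail}
\E\big\langle\mathbf 1\{\,||m|-x|>\eta g\,\}\big\rangle\le(n+1)\,e^{-c\eta^4nx^3}.
\end{equation}
For $|a|\le1$ define
\[
\chi(a,Q'):=\log\E\Big[e^{-Q'/2}\cosh(z\sqrt{Q'}+Q')\Big]^a,\qquad\kappa(a,v):=\chi(a,Q_v)-\frac{a(1+a)}2\theta_v .
\]
Let $Z_{\pm v}$ be the part of $Z$ with $m=\pm v$. On this set $\xi_t(m)\le\pm Q_vm-\theta_v$. We apply \eqref{g1} and then drop the restriction on $m$, which gives
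\begin{equation}\label{mom1}
\E Z_{\pm v}^a\le e^{n\kappa(a,v)},\qquad 0<a<1 .
\end{equation}
By \eqref{gauge}, $\E Z^{-a}=\E(Z^\circ)^{1-a}$. We apply \eqref{g1} with $\omega=1$, exponent $1-a$ and $v=x$, and then \eqref{gauge} for a single spin. This gives
\begin{equation}\label{mom2}
\E Z^{-a}\le e^{n\kappa(-a,x)} .
\end{equation}

We now expand $\kappa$ in $a$. For bounded $Q'$,
\[
\log\cosh(z\sqrt{Q'}+Q')=\tfrac12Q'z^2+Q'^{3/2}z+\mathcal O\big(Q'^2(1+z^4)\big).
\]
The derivative $\partial_a^2\chi$ is the variance of this variable under a tilted law, with density $1+\mathcal O(Q'e^{C|z|})$. It therefore equals $Q'^2/2+\mathcal O(Q'^3)$, uniformly in $|a|\le1$. Consequently
\[
\kappa(a,v)=a\,w_t(v)+a^2\Big(\frac{Q_v^2}4-\frac{\theta_v}2+\mathcal O(Q_v^3)\Big).
\]
Since $R(x)=1+\mathcal O(x)$, we have $Q_v=v+\mathcal O((v+g)^2)$ and $\theta_v=v^2/2+\mathcal O((v+g)^3)$. The terms in $v^2$ cancel, leaving
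\begin{equation}\label{kappa}
|\kappa(a,v)-a\,w_t(v)|\le Ca^2(v+g)^3 .
\end{equation}

Next we estimate $w_t$, whose derivative is $w_t'(v)=\frac12\xi_t''(v)\,(F(Q_v)-v)$ with $\xi_t''\ge c$. For $v<1$,
\[
G(v)-Q_v=t\,v\big[R(v)-R(x)-\varepsilon(v^2-x^2)\big]+(1-t)\big[G(v)-G(x)\big].
\]
As $R'\ge4\varepsilon$ and $G'\ge1$, this has the sign of $v-x$ and modulus at least $c|v-x|(v+1-t)$. The same is true of $v-F(Q_v)$, because $Q_v$ is bounded and $F'$ is bounded below on bounded intervals. Integrating,
\[
w_t(x)-w_t(v)\ge c\,(v-x)^2(v+g).
\]
If $|v-x|>\eta g$, then $v+g\le|v-x|+2g\le3|v-x|/\eta$. The right hand side is then at least $c\eta^2(v+g)^3$. By the Cauchy-Schwarz inequality and \eqref{mom1}--\eqref{kappa},
\[
\E\frac{Z_{\pm v}}Z\le\E\Big(\frac{Z_{\pm v}}Z\Big)^{a/2}\le\exp\Big(n(v+g)^3\big(-ca\eta^2+Ca^2\big)\Big).
\]
Take $a$ to be a small multiple of $\eta^2$, use $g\ge x$, and sum over the $n+1$ values of $m$. This proves \eqref{tail}.

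\paragraph{Cavity equations:} Let $V:=\E\av{(m-x)^2}$. We show that
\begin{equation}\label{cav}
gV\le C_1\,\mathcal E,\qquad\mathcal E:=\frac1n+\E\av{|m-x|^3}.
\end{equation}
Put $m':=n^{-1}\sum_{i<n}\sigma_i$ and write $n\xi_t(m)=\Xi_0(m')+\sigma_n\Xi_1(m')$. Both polynomials have non-negative coefficients, and $\Xi_1=\xi_t'+\mathcal O(n^{-2})$. For $s\in[0,1]$ let $\nu_s$ denote $\E\av\cdot$ in the model
\[
\Xi_0(m')+\sigma_n\big[s\,\Xi_1(m')+(1-s)Q\big].
\]
For replicas $a,b$ let $q_{ab}$ and $q'_{ab}$ be the values of $m$ and $m'$ at $\sigma^a\sigma^b$. Set $\delta_{ab}:=q_{ab}-x$, $\delta'_{ab}:=q'_{ab}-x$ and $\gamma:=\xi_t''(x)$, and define
\[
S_{ab}:=\sigma_n^a\sigma_n^b\big(\Xi_1(q'_{ab})-Q\big)=\sigma_n^a\sigma_n^b\big(\gamma\delta'_{ab}+\mathcal O(\delta_{ab}'^2+n^{-2})\big).
\]
Let $f$ be a gauge invariant function of $k$ replicas. By \eqref{gauge},
\[
\nu_s(f)=\E\Big[(Z^\circ)^{1-k}\sum f\,W(\sigma^1)\cdots W(\sigma^k)\Big],
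\]
with the weights of the interpolating model. Gaussian integration by parts gives
\begin{equation}\label{der}
\frac d{ds}\nu_s(f)=\nu_s\Big(f\Big[\sum_{a<b\le k}S_{ab}-(k-1)\sum_{a\le k}S_{a,k+1}+\binom k2S_{k+1,k+2}\Big]\Big).
\end{equation}
We only use a bounded number of replicas. Since $S_{ab}$ is bounded, Gr\"onwall's lemma gives $\nu_s(f)\le C\nu_1(f)$ for $f\ge0$. By H\"older's inequality, any product of three factors $|\delta'_{ab}|$ or $|S_{ab}|$ has $\nu_s$-mean $\mathcal O(\mathcal E)$.

Let $v_1:=\nu_1(\delta_{12}^2)=V$, $v_2:=\nu_1(\delta_{12}\delta_{13})$ and $v_3:=\nu_1(\delta_{12}\delta_{34})$. By symmetry among the sites, these equal $\nu_1(f)+\mathcal O(1/n)$ for $f=(\sigma_n^1\sigma_n^2-x)\delta'_{ab}$ and $ab=12,13,34$ respectively. At $s=0$ the last spin is independent of the others, so $\nu_0(f)=0$. Using \eqref{der} twice, we see that $\nu_1(f)$ equals the right hand side of \eqref{der} at $s=0$, up to $\mathcal O(\mathcal E)$. Using it once, we see that $\nu_0(\delta'_{ab}\delta'_{cd})=\nu_1(\delta_{ab}\delta_{cd})+\mathcal O(\mathcal E)$.

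Let $x_4:=\E\tanh^4(z\sqrt Q+Q)\in[0,x]$. The factor $\nu_0((\sigma_n^1\sigma_n^2-x)\sigma_n^a\sigma_n^b)$ equals
\[
d_1:=1-x^2,\qquad d_2:=x-x^2\qquad\text{or}\qquad d_3:=x_4-x^2,
\]
according to whether $\{a,b\}$ has two, one or no elements in common with $\{1,2\}$. Counting the terms of \eqref{der} for $k=2,3,4$ we find, up to $\mathcal O(\mathcal E)$,
\begin{align*}
v_1&=\gamma\big[d_1v_1-2d_2v_2+d_3v_3\big],\\
v_2&=\gamma\big[d_2v_1+(d_1-d_2-2d_3)v_2+(3d_3-2d_2)v_3\big],\\
v_3&=\gamma\big[d_3v_1+(4d_2-6d_3)v_2+(d_1-6d_2+6d_3)v_3\big].
\end{align*}
Note that $d_1-2d_2+d_3=F'(Q)$. Put $\Gamma:=1-\gamma F'(Q)$, $U_1:=v_1-2v_2+v_3$ and $U_2:=v_2-v_3$. The system becomes triangular:
\begin{align*}
\Gamma U_1&=\mathcal O(\mathcal E),\\
\big(\Gamma+\gamma(x-x_4)\big)U_2&=\gamma(x-x_4)U_1+\mathcal O(\mathcal E),\\
\Gamma V&=\gamma(2d_2-d_3)U_1+2\gamma(x-x_4)U_2+\mathcal O(\mathcal E).
\end{align*}
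We have $1/F'(Q)=R(x)+xR'(x)$ and $\gamma=t(R(x)+2\varepsilon x^2)$, so $\Gamma\ge cg$. The coefficients of $U_1$ and $U_2$ on the right hand sides are $\mathcal O(x)=\mathcal O(g)$. Solving the three equations in order proves \eqref{cav}.

\paragraph{Away from the critical window:} Fix $\eta\in(0,1)$ with $10\eta C_1\le1$. Then fix $A\ge2$ so large that the right hand side of \eqref{tail} is at most $1/n$ whenever
\begin{equation}\label{window}
nx^3\ge A\log(2n).
\end{equation}
Assume \eqref{window}. Suppose that $|m-x|>5\eta g$ while $||m|-x|\le\eta g$. Then $m<0$ and $x>2\eta g$, so that $m\le-x/2$ and $|m-x|\le3x$. Lemma \ref{lem:neg} and $Q\ge x$ therefore give
\[
\E\av{|m-x|^3}\le5\eta gV+\frac8n+27x^3e^{-n(1-t)x^2/4}.
\]
The first term is absorbed by the left hand side of \eqref{cav}, and we obtain
\[
nV\le\frac C{1-t+x}+Cnx^2e^{-n(1-t)x^2/4}.
\]
By \eqref{eprime}, $e'(t)\le CnV$. Since $e$ is convex and $e(0)=0$,
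\[
e(1)\le2\int_{1/2}^1e'(t)\,dt\le C\log\frac2x=C\,\ell(n,x).
\]

\paragraph{Inside the critical window:} Suppose finally that $x<x':=(A\log(2n)/n)^{1/3}$. In this range $\log(2n)\le C\ell(n,x)$. If $x'>F(L)$, then $n$ is bounded and \eqref{eprime} gives $e(1)\le Cn\le C$. Otherwise the previous step applies to $x'$. Monotonicity in the coefficients and \eqref{u} then give
\[
\cP_n(\xi^x)\le\cP_n(\xi^{x'})\le Cnx'^3+C\log\frac2{x'}\le C\log(2n).
\]
Since $w_1(x)\ge c_0x^3/12-\varepsilon x^4/8\ge0$, we get $e(1)\le C\ell(n,x)$ in this case too.
\end{proof}

\end{document}
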